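# How Many Plans Does a Convex Pareto Surface Need? Near-Tight Bounds for Lipschitz Objectives

Claude

*Autonomous unpublished manuscript*

We study how many efficient solutions are needed for their convex combinations to approximate a Pareto surface within an additive error $\varepsilon$. The $n$ objectives are convex and 1-Lipschitz in a common seminorm, and the feasible region is a compact convex subset of the unit ball. We show that the worst case over such objectives is governed by the fat-shattering dimension $d$ of the *linear* functions on the feasible region. If no admissible weight exceeds $M$ times the average weight, then $\exp(O((d+1)\ln^3(2/\varepsilon)\ln(2M/\varepsilon)))$ solutions suffice, with $d$ taken at scale $\varepsilon/80$. For fixed $d$ and $\varepsilon$, this number is independent of $n$ when trade-off rates are bounded, and polynomial in $n$ when they are not. Conversely, on every feasible region some objectives require $2^{2d/5}$ solutions, with $d$ taken at scale $180\varepsilon$. We also prove that the error can be certified by a pair of inner and outer approximations whose size is $n$ times a bound of the same form, with $d$ taken at a scale of order $\varepsilon/\ln(2/\varepsilon)$. For the Euclidean norm and $\varepsilon\le 1/60$, we determine the logarithm of the worst-case number of solutions up to a constant factor.

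*Key words*: multicriteria optimization; Pareto surface navigation; sandwich algorithms; curse of dimensionality; fat-shattering dimension

## 1. Introduction

A convex multicriteria problem can be presented to a decision maker as a finite database of efficient solutions, which are then blended interactively (Monz et al. 2008). This practice is established in radiation therapy planning, and we borrow from that field the word *plan* for a stored solution. Each plan is expensive to compute, so the basic question is how many plans the database must contain.

Sandwich algorithms build the database while enclosing the Pareto surface between two polyhedra (Rennen et al. 2011). Bokrantz and Forsgren (2013) made the geometric part of such algorithms practical for about ten objectives, and extended them to ordering cones that bound the trade-off rates. They regard exponential growth in the number of objectives as an instance of the curse of dimensionality. The available size bounds are indeed exponential. Experiments have been more encouraging: Craft and Bortfeld (2008) found modest databases adequate, and related this to the plans occupying a narrow part of decision space.

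Our starting point is a distinction made by Bokrantz and Forsgren. Their Definition 3.2 measures the error of a database after convex combinations have been formed in *decision* space. Their algorithm controls an upper bound on this error that is computed in *objective* space, and their experiments show that the bound becomes more pessimistic as objectives are added. We ask what governs the error itself.

The answer is a property of the feasible region: the dimension $d$ of the largest cube, with side proportional to the tolerance, that fits in an image of the region under 1-Lipschitz linear functions. One may think of $d$ as the number of independent trade-offs for which the region has room. Our main result is that the worst-case number of plans for convex Lipschitz objectives is exponential in $d$, up to logarithmic factors in the exponent and constant factors in the tolerance. Under bounded trade-off rates, the number of objectives does not enter the upper bound at all. Without such bounds it enters polynomially. We then show that nearly the same exponent governs the size of a sandwich, at the price of one unavoidable factor of $n$.

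## 2. Preliminaries

### 2.1. Notation and Terminology

We write $[k]=\{1,\dots,k\}$, $e$ for the all-ones vector, and $\Delta=\{w\in\mathbb R^n: w\ge0,\ e^Tw=1\}$. Cubes are axis-parallel. Volume is taken in the ambient space, and $\mathbb R^0$ has volume one. The letter $c$ denotes a positive absolute constant that may change between occurrences. The letter $\gamma$ always denotes the reciprocal of an integer that is at least two.

We use the minimax theorem for continuous convex-concave functions on compact convex sets. We also use Sauer's (1972) lemma: a family of subsets of a $k$-element set with Vapnik–Chervonenkis (VC) dimension at most $v$ has at most
$$
\sum_{i\le v}\binom ki\le \theta^{-v}\exp(\theta k),\qquad 0<\theta\le1, \tag{1}
$$
members. The inequality follows by expanding $(1+\theta)^k$.

### 2.2. Problem Formulation

We consider the problem
$$
\underset{x\in X}{\text{minimize}}\quad f(x)=(f_1(x),\dots,f_n(x))^T .
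$$
The following assumptions hold throughout. A seminorm $\|\cdot\|$ on $\mathbb R^m$ is given, $X$ is a nonempty compact convex subset of its unit ball, and each $f_i$ is convex and 1-Lipschitz on $X$. Any finite convex functions on $\mathbb R^m$, restricted to a compact convex set, can be put in this form by scaling.

Let $G=\{g: g^Tx\le\|x\|\text{ for all }x\}$. This set is compact, convex, and symmetric, and $\|x\|=\max_{g\in G}g^Tx$. In particular, $|g^Tx|\le1$ on $G\times X$.

A convex 1-Lipschitz function $\psi$ on $X$ has the convex 1-Lipschitz extension $y\mapsto\min_{x\in X}(\psi(x)+\|y-x\|)$ to $\mathbb R^m$. Subgradients refer to this extension. They therefore exist everywhere and belong to $G$.

### 2.3. Notion of Optimality

Let $W\subseteq\Delta$ be a compact convex set of *admissible weights* with nonempty interior relative to $\Delta$. It defines the ordering cone $C=\{z: w^Tz\ge0\text{ for all }w\in W\}$. A point $x\in X$ is *efficient* if no $x'\in X$ satisfies $f(x)-f(x')\in C\setminus\{0\}$. For $w\in\Delta$, put
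$$
f_w=w^Tf,\qquad h(w)=\min_{x\in X}f_w(x).
$$

Every $x\in X$ has an *efficient improvement*, by which we mean an efficient point $p$ with $f_w(p)\le f_w(x)$ for all $w\in W$. To obtain one, choose $w_0$ in the relative interior of $W$ and minimize $f_{w_0}$ over $\{x'\in X:f(x)-f(x')\in C\}$.

DEFINITION 2.1 (SPREAD). The *spread* of $W$ is $n\max_{w\in W}\max_i w_i$.

Conventional Pareto optimality corresponds to $W=\Delta$, which has spread $n$. Bounding all trade-off rates by $M>1$ gives the set
$$
W_M=\{w\in\Delta: w_i\le Mw_j\text{ for all }i,j\},
$$
whose spread is at most $M$. The cones of Bokrantz and Forsgren (2013, §2.3) give subsets of $W_M$ when their parameters satisfy $1/M\le t_{ij}\le1$.

### 2.4. The Approximation Error and the Sandwich Bound

For a finite nonempty $D\subseteq X$, let $\operatorname{err}(D)$ be the least $\varepsilon$ such that every efficient $x^*$ admits an $x\in\operatorname{conv}(D)$ with $f(x^*)+\varepsilon e-f(x)\in C$. This is the error of Bokrantz and Forsgren. The minimax theorem and the existence of efficient improvements give
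$$
\operatorname{err}(D)=\max_{w\in W}\Big(\min_{x\in\operatorname{conv}(D)}f_w(x)-h(w)\Big). \tag{2}
$$

Given also a finite $V\subseteq\Delta$, define
$$
Z_{\rm in}=\operatorname{conv}(f(D))+C,\qquad Z_{\rm out}=P_V+C,\qquad P_V=\{z: v^Tz\ge h(v)\text{ for all }v\in V\}.
$$
The *sandwich bound* $\operatorname{gap}(D,V)$ is the infimum of the $\varepsilon$ for which $Z_{\rm out}+\varepsilon e\subseteq Z_{\rm in}$. We allow cuts from all nonnegative weights, admissible or not, since all are valid for $f(X)$. When $W=\Delta$ there is no distinction. By separation, $\operatorname{gap}(D,V)\le\varepsilon$ if and only if
$$
\min_{x\in D}f_w(x)\le w^Tz+\varepsilon\qquad\text{for all }w\in W,\ z\in P_V. \tag{3}
$$
Because $f(X)\subseteq P_V$, we have $\operatorname{err}(D)\le\operatorname{gap}(D,V)$.

### 2.5. The Dimension of a Feasible Region

DEFINITION 2.2 (FAT-SHATTERING DIMENSION). For a nonempty compact convex $Y\subseteq X$ and $\beta>0$, let $d(Y,\beta)$ be the largest $s\ge0$ for which some $s\times m$ matrix $S$ with rows in $G$ has an image $SY$ that contains a cube of side $\beta$.

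Equivalently, there are $g_1,\dots,g_s\in G$ and levels $a_1,\dots,a_s$ such that every $J\subseteq[s]$ has a point $x\in Y$ with
$$
g_j^Tx\ge a_j+\beta\quad(j\in J),\qquad g_j^Tx\le a_j\quad(j\notin J). \tag{4}
$$
Indeed, under (4) no hyperplane can strictly separate a point of $\prod_j[a_j,a_j+\beta]$ from $SY$. The function $d(Y,\cdot)$ is nonincreasing and at most $m$.

It can be far smaller than $m$. Comparing complementary sets $J$ in (4) gives $s\beta\le2\max_{\|x\|\le1}\sum_j\sigma_jg_j^Tx$ for all signs $\sigma_j$. Averaging over the signs yields
$$
d(X,\beta)\le 4/\beta^2\ \text{ for the Euclidean norm},\qquad d(X,\beta)\le 8\ln(2m)/\beta^2\ \text{ for the 1-norm}. \tag{5}
$$

## 3. The Size of a Database

### 3.1. Main Results

THEOREM 3.1. *Let $0<\varepsilon\le1$.*

(a) *For any number of convex 1-Lipschitz objectives on $X$ and any $W$ of spread at most $M$, there is a set $D$ of efficient points with $\operatorname{err}(D)\le\varepsilon$ and*
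$$
\ln|D|\le c\,\big(d(X,\varepsilon/80)+1\big)\ln^3(2/\varepsilon)\,\ln(2M/\varepsilon).
$$

(b) *For every integer $1\le s\le d(X,180\varepsilon)$, there are $2s$ convex 1-Lipschitz objectives on $X$ such that, whenever $W\supseteq W_2$, every set $D$ of efficient points with $\operatorname{err}(D)\le\varepsilon$ has $|D|\ge2^{2s/5}$.*

The normalization of §2.2 affects only the logarithms in (a). If $X$ lies in a ball of radius $R\ge\varepsilon$, scaling leaves $d(X,\varepsilon/80)$ in place and replaces $1/\varepsilon$ by $R/\varepsilon$ inside the logarithms. One may also replace $X$ by any compact convex subset that contains the efficient set.

The theorem identifies the classes of feasible regions on which the curse of dimensionality occurs.

COROLLARY 3.2. *For a class of feasible regions, each with a seminorm as in §2.2, exactly one of the following holds.*

(i) *For every $\beta>0$, $d(X,\beta)$ is bounded over the class. Then, for each $\varepsilon$, a number of plans polynomial in $n$ attains error $\varepsilon$. If the spread is bounded, a number independent of $n$ does so.*

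(ii) *For some $\beta>0$, $d(X,\beta)$ is unbounded. Then, for $\varepsilon=\beta/180$ and every even $n$, some problem in the class needs $2^{n/5}$ efficient plans, even with $W=W_2$.*

The next result concerns certification of the error.

THEOREM 3.3. *Let $0<\varepsilon\le1$. For any $n$ convex 1-Lipschitz objectives on $X$ and any $W$ of spread at most $M$, there are a set $D$ of efficient points and a set $V\subseteq\Delta$ with $\operatorname{gap}(D,V)\le\varepsilon$ and*
$$
|D|+|V|\le n\exp\!\big(c\,(d+1)\ln^3(2/\varepsilon)\ln(2M/\varepsilon)\big),\qquad d=d\Big(X,\frac{\varepsilon}{c\ln(2/\varepsilon)}\Big).
$$
*For every problem, a finite sandwich bound requires $|V|\ge n$.*

Thus, for fixed $d$, $M$, and $\varepsilon$, a bounded number of plans attains the error, while the smallest sandwich that certifies it has size $\Theta(n)$.

For the Euclidean norm, the gap between our bounds on the number of plans can be closed. Let $N(n,M,\varepsilon)$ be the least number of efficient plans that suffices for error $\varepsilon$ in every Euclidean problem with at most $n$ objectives, spread at most $M$, and any number of variables.

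THEOREM 3.4. *For $n\ge2$, $M\ge2$, and $0<\varepsilon\le1/60$, the following holds up to absolute constant factors:*
$$
\ln N(n,M,\varepsilon)\asymp
\begin{cases}
n\ln\big(2/(n\varepsilon^2)\big), & n\le\varepsilon^{-2},\\[2pt]
\varepsilon^{-2}\ln\big(2\min\{M,\,n\varepsilon^2\}\big), & n\ge\varepsilon^{-2}.
\end{cases}
$$

### 3.2. The Idea of the Construction

We would like to reconstruct a nearly optimal point for any admissible weight from a few bounds of the form $f_i(x)\le b_i$. Sampling such bounds directly is wasteful. A bound that is drawn with probability $\varepsilon$ and violated by a constant amount already contributes an error of order $\varepsilon$. This would put a factor $1/\varepsilon$ in the exponent.

We therefore first cut $X$ into slices, using linear functions that maximize a volume (§4). Within a slice, the dimension at scale $\beta$ decays like $1/\beta$, so there is little room for large violations. An average of points that satisfy a few sampled bounds then nearly satisfies the remaining bounds on average (§5.1). This gives a single distribution on efficient points that serves every admissible weight after a bounded reweighting (§5.2). Finally, the convex hull of a sample from that distribution approximates all the reweighted means at once (§5.3).

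### 3.3. Relation to Previous Work

General size bounds for approximate Pareto sets are exponential in $n$. This is true of the grid construction of Papadimitriou and Yannakakis (2000), the portfolios for weighted sums of Gupta et al. (2025), and the ratio covers of convex sets of Compton et al. (2026). These works use multiplicative error and do not assume Lipschitz objectives. The convergence rates of Lammel and Küfer (2023) and Ararat et al. (2023) for polyhedral approximation algorithms likewise translate into iteration counts that are exponential in $n$.

For *linear* objectives, bounds of the type in Theorem 3.1(a) can be obtained by covering $f(X)$, using the entropy estimates of Alon et al. (1997) or Mendelson and Vershynin (2003). This fails for convex objectives, for the same reason that uniform convergence fails in stochastic convex optimization (Shalev-Shwartz et al. 2010, Feldman 2016). For example, index the coordinates of a Euclidean unit ball by the subsets $J\subseteq[n]$, and let $f_i(x)=\|(x_J)_{J\ni i}\|$. Then $f(X)\supseteq\{0,1\}^n$, although $d(X,\beta)\le4/\beta^2$.

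In the Euclidean case, a bound polynomial in $n$ follows readily from the stability of regularized minimization (Shalev-Shwartz et al. 2010). We use that argument in §7.2. It depends on a strongly convex regularizer and does not by itself remove $n$.

The closest geometric results are the dimension-free Carathéodory, Helly, and weak net theorems of Adiprasito et al. (2020). Ivanov (2026) and Ivanov and Kadets (2026) show that such theorems hold in a Banach space exactly when it has nontrivial Rademacher type. Corollary 3.2 is a dichotomy in the same spirit. Theorem 3.1 is a quantitative statement for each individual convex set, in terms of its dimension at a single scale.

Several ingredients below are classical and are credited where they appear. To our knowledge, Propositions 4.2 and 5.1 and the resulting characterization are new.

## 4. Slicing the Feasible Region

We begin with a volumetric form of Sauer's lemma. Results of this kind are known (see Vershynin 2005), and we include the short proof.

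LEMMA 4.1. *Let $A\subseteq\mathbb R^r$ be compact, convex, and contained in a cube of side $\rho\ge\beta$. If no coordinate projection of $A$ of dimension greater than $d$ contains a cube of side $\beta$, then $\operatorname{vol}(A)\le(2\beta)^r(\rho/\beta)^d$.*

PROOF. Let $B$ be compact and convex, and fix a coordinate with unit vector $u$. Let $B'=B\cap(B-\beta u)$, and let $B''$ be the projection of $B$ that deletes this coordinate. Every chord parallel to $u$ is shortened by at most $\beta$ in passing to $B'$. Hence $\operatorname{vol}(B)\le\operatorname{vol}(B')+\beta\operatorname{vol}(B'')$.

Apply this to $A$ in the first coordinate, to both resulting sets in the second coordinate, and so on. We obtain
$$
\operatorname{vol}(A)\le\sum_{J\subseteq[r]}\beta^{r-|J|}\operatorname{vol}(A_J),
$$
where $A_J\subseteq\mathbb R^J$ and $A_J+[0,\beta]^J$ lies in the projection of $A$ on $\mathbb R^J$. The set $A_J$ is empty if $|J|>d$. Each other term is at most $\beta^{r-|J|}\rho^{|J|}\le\beta^r(\rho/\beta)^d$. □

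PROPOSITION 4.2. *There are an integer $0\le r\le d(X,\gamma/4)\log_2(8/\gamma)$ and a family $\mathcal Y$ of at most $(4/\gamma)^r$ nonempty compact convex subsets of $X$ such that*

(i) *every point of $X$ is within distance $2\gamma$ of some $Y\in\mathcal Y$;*

(ii) *$d(Y,\beta)\le4r\gamma/\beta$ for all $Y\in\mathcal Y$ and $\beta\ge4\gamma$.*

PROOF. Among all $r\ge0$ and all $r\times m$ matrices $T$ with rows in $G$, choose one that maximizes $\operatorname{vol}(TX)/\gamma^r$. The maximum exists because $G$ is compact, the volume is continuous in $T$, and it vanishes for $r>m$. Put $A=TX$.

Comparison with $r=0$ gives $\operatorname{vol}(A)\ge\gamma^r$. Lemma 4.1 with $\rho=2$ and $\beta=\gamma/4$ gives $\operatorname{vol}(A)\le(\gamma/2)^r(8/\gamma)^{d(X,\gamma/4)}$. The bound on $r$ follows.

We next prove (ii) for every slice $X_a=\{x\in X:Tx=a\}$ with $a\in A$. Suppose that $S$ has $s$ rows in $G$ and that $SX_a$ contains a cube of side $\beta$. Put $t=2\gamma/\beta\le1/2$. For fixed $x\in X$, the set $(1-t)x+tX_a\subseteq X$ is mapped by $T$ to the single point $(1-t)Tx+ta$. It is mapped by $S$ to a set that contains a cube of side $2\gamma$.

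By Fubini's theorem, the image of $X$ under $x\mapsto(Tx,Sx)$ therefore has volume at least $(1-t)^r\operatorname{vol}(A)(2\gamma)^s$. Maximality of $T$ implies $(1-t)^r2^s\le1$. Thus
$$
s\le-r\log_2(1-t)\le2rt=4r\gamma/\beta .
$$

It remains to select finitely many slices. If $r=0$, take $\mathcal Y=\{X\}$. Otherwise we use a standard covering argument. Since
$$
\int_A\operatorname{vol}\big(A\cap(2o-A)\big)\,do=2^{-r}\operatorname{vol}(A)^2,
$$
there is an $o\in A$ for which the symmetric convex set $B=(A-o)\cap(o-A)$ has volume at least $2^{-r}\operatorname{vol}(A)$.

Let $A_0$ be a maximal subset of $(1-\gamma)A+\gamma o$ such that the sets $a+(\gamma/2)B$, $a\in A_0$, are disjoint. These sets lie in $A$, so $|A_0|\le(4/\gamma)^r$. Given $x\in X$, maximality yields an $a\in A_0$ with
$$
a\in(1-\gamma)Tx+\gamma o+\gamma B\subseteq(1-\gamma)Tx+\gamma A .
$$
Hence $(1-\gamma)x+\gamma x'\in X_a$ for some $x'\in X$. This point is within $2\gamma$ of $x$, so $\mathcal Y=\{X_a:a\in A_0\}$ satisfies (i). □

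## 5. Constructing the Database

Fix $r$ and $\mathcal Y$ as in Proposition 4.2, and put
$$
L=\log_2(1/\gamma),\qquad k=\max\{1,\lceil8rL^2\rceil\}.
$$

### 5.1. Averaging Within a Slice

Suppose that a point in a slice is chosen for every subset of $k$ constraints. The next result shows that a typical constraint is nearly satisfied by the average of the points that were not required to satisfy it.

PROPOSITION 5.1. *Let $Y\in\mathcal Y$, and let $\psi_1,\dots,\psi_k$ be convex and 1-Lipschitz on $X$. For each $J\subseteq[k]$, let $x_J\in Y$ satisfy $\psi_j(x_J)\le0$ for all $j\in J$. Let $\bar x_j$ be the arithmetic mean of the $x_J$ over the sets $J$ with $j\notin J$. Then*
$$
\frac1k\sum_{j=1}^k\psi_j(\bar x_j)\le11\gamma .
$$

PROOF. Let $\ell_j$ be an affine minorant of $\psi_j$ that is exact at $\bar x_j$ and has its gradient in $G$. Then $\ell_j(x_J)\le0$ for $j\in J$. Since $X$ has diameter at most two, $\ell_j\le2$ on $X$. For $\beta\ge4\gamma$, put
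$$
H_J(\beta)=\{j:\ell_j(x_J)\ge\beta\}.
$$
This set is disjoint from $J$.

We count the pairs $(J,B)$ with $B\subseteq H_J(\beta)$. Such a pair is determined by $U=J\cup B$ and $B$. For fixed $U$, each $B$ that occurs comes with a point of $Y$ at which $\ell_j\ge\beta$ for $j\in B$ and $\ell_j\le0$ for $j\in U\setminus B$. By (4), these sets $B$ form a family of VC dimension at most $d(Y,\beta)$. Summing (1) over $U$, with $\theta=\gamma$, gives
$$
\sum_{J\subseteq[k]}2^{|H_J(\beta)|}\le2^k\gamma^{-d(Y,\beta)}\exp(\gamma k).
$$
Let $J$ be uniformly random. Jensen's inequality and Proposition 4.2(ii) yield
$$
\mathbb E|H_J(\beta)|\le\frac{4r\gamma L}{\beta}+\frac32\gamma k. \tag{6}
$$

Because $\ell_j$ is affine and $j\notin J$ has probability $1/2$,
$$
\psi_j(\bar x_j)=\mathbb E[\ell_j(x_J)\mid j\notin J]\le4\gamma+2\int_{4\gamma}^2\Pr\big(\ell_j(x_J)\ge\beta\big)\,d\beta .
$$
Average over $j$ and insert (6). The result is at most
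$$
4\gamma+\frac{8r\gamma L}{k}\ln\frac1{2\gamma}+6\gamma\le11\gamma. \qquad\square
$$

Averaging over subsamples is the bagging device of Breiman (1996); see Soloff et al. (2024) for its stabilizing effect in normed spaces. Here the one-sided constraints permit a counting argument, and the slicing makes the resulting integral logarithmic.

### 5.2. One Distribution for All Weights

Let $m_i=\min_Xf_i$, so that $m_i\le f_i\le m_i+2$ on $X$. A *bound* is a pair $(i,b)$ with level $b\in\{m_i+\gamma,m_i+2\gamma,\dots,m_i+2\}$. A point $x$ satisfies it if $f_i(x)\le b$. The set $\mathcal B$ of bounds has $2n/\gamma$ elements.

For each $Y\in\mathcal Y$ and $\pi\in\mathcal B^k$, fix a point $\xi(Y,\pi)\in Y$ that satisfies all the bounds in $\pi$. If there is none, let $\xi(Y,\pi)$ be an arbitrary point of $Y$.

Put $\Omega=\mathcal Y\times[k]\times\mathcal B^k\times\mathcal B^k$. Given $\omega=(Y,j,\pi,\pi')\in\Omega$ and $J\subseteq[k]$, let $\pi^J$ be the tuple that agrees with $\pi$ on $J$ and with $\pi'$ elsewhere. Define
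$$
\bar x(\omega)=2^{1-k}\sum_{J\subseteq[k]\setminus\{j\}}\xi(Y,\pi^J),
$$
and let $p(\omega)$ be an efficient improvement of $\bar x(\omega)$. Note that $\bar x(\omega)$ does not depend on the $j$th entry of $\pi$.

PROPOSITION 5.2. *Let $W$ have spread at most $M$, let $\mu$ be the uniform distribution on $\Omega$, and put $\Lambda=(4/\gamma)^r(2M/\gamma)^{2k}$. For every $w\in W$, there is a distribution $\nu_w\le\Lambda\mu$ on $\Omega$ with*
$$
\mathbb E_{\nu_w}f_w(p(\omega))\le h(w)+14\gamma .
$$
*Moreover,*
$$
\ln\Lambda\le c\,\big(d(X,\gamma/4)+1\big)L^3\ln(2M/\gamma). \tag{7}
$$

PROOF. Let $x^*$ minimize $f_w$ over $X$. Choose $Y\in\mathcal Y$ and $x^\circ\in Y$ with $\|x^\circ-x^*\|\le2\gamma$. Let $b_i$ be the smallest level for objective $i$ that is at least $f_i(x^\circ)$. Then $b_i\le f_i(x^*)+3\gamma$, so $w^Tb\le h(w)+3\gamma$.

Define $\nu_w$ by fixing this $Y$, drawing $j$ uniformly, and drawing the $2k$ entries of $\pi$ and $\pi'$ independently, each equal to $(i,b_i)$ with probability $w_i$. Since $w_i\le M/n$, the ratio of $\nu_w$ to $\mu$ is at most $|\mathcal Y|(2M/\gamma)^{2k}\le\Lambda$.

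The point $x^\circ$ satisfies every bound that is drawn. Hence $\xi(Y,\pi^J)$ satisfies all the bounds in $\pi^J$. For fixed $\pi$ and $\pi'$, apply Proposition 5.1 with $x_J=\xi(Y,\pi^J)$ and $\psi_l=f_i-b_i$, where $(i,b_i)$ is the $l$th entry of $\pi$. Taking expectations gives $\mathbb E\,\psi_j(\bar x(\omega))\le11\gamma$.

Given $j$, the function $\psi_j$ is independent of $\bar x(\omega)$ and has mean $f_w-w^Tb$. Therefore $\mathbb Ef_w(\bar x(\omega))\le w^Tb+11\gamma\le h(w)+14\gamma$. Passing to $p(\omega)$ does not increase $f_w$. Finally, (7) follows from the bounds on $r$ and $k$. □

### 5.3. Sampling the Plans

We need a version with a margin of the net theorem of Haussler and Welzl (1987). Such versions are standard in learning theory, and Alon et al. (2026) give optimal nets with a margin in Hilbert space. We prove the form that we use.

LEMMA 5.3. *Let $\mu$ be a distribution on a finite set, let $\mathcal F$ be a family of real functions on that set, and let $a<a'$. Call a set shattered if, for each of its subsets, some $\varphi\in\mathcal F$ is at least $a'$ on the subset and at most $a$ on the rest of the set. Suppose that no shattered set has more than $v$ elements. For $\tau,\delta\in(0,1)$, put*
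$$
t=\lceil v\ln(10/\tau)+\ln(1/\delta)\rceil,\qquad N=\lceil8t/\tau\rceil .
$$
*With probability at least $1-\delta$, a sample of $N$ independent points from $\mu$ has the following property: every $\varphi\in\mathcal F$ with $\mu\{\varphi\ge a'\}\ge\tau$ exceeds $a$ at some sample point.*

PROOF. Let $P$ be the probability of failure, and draw $t$ further points. Call $B\subseteq[N+t]$ *separable* if some $\varphi\in\mathcal F$ is at least $a'$ at the points indexed by $B$ and at most $a$ at all the others.

The set of the last $t$ indices is separable with probability at least $P\tau^t$. By symmetry, the expected number of separable sets is at least
$$
P\tau^t\binom{N+t}{t}\ge P(\tau N/t)^t\ge 8^tP .
$$
The separable sets form a family of VC dimension at most $v$, and $N+t\le10t/\tau$. By (1) with $\theta=\tau/10$, there are at most $(10/\tau)^v\exp(t)$ of them. Since $8>\exp(2)$, we get $P\le(10/\tau)^v\exp(-t)\le\delta$. □

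PROPOSITION 5.4. *Let $\mu$ be any distribution on a finite set $\Omega$, let $p:\Omega\to X$, and let $\Lambda\ge1$. There is an $N$ with*
$$
\ln N\le c\,\big(d(X,\gamma)+\ln(\Lambda/\gamma)\big)
$$
*such that the image $D$ under $p$ of $N$ independent samples from $\mu$ has, with probability at least $1/2$, the following property. For every distribution $\nu\le\Lambda\mu$, the point $\mathbb E_\nu p$ is within $4\gamma$ of $\operatorname{conv}(D)$.*

PROOF. Put $d=d(X,\gamma)$ and $\mathcal F=\{g^Tp:g\in G\}$. We first bound the size of sets shattered at levels $(a,a+\gamma)$, by the argument of Assouad (1983). If $2^{d+1}$ points were shattered, we could index them by the subsets $J\subseteq[d+1]$. For each $j$, we could then choose $g_j$ that is high exactly at the points with $j\in J$. This would give (4) with $s=d+1$, which is impossible.

Apply Lemma 5.3 with $v=2^{d+1}$, $\tau=\gamma/\Lambda$, and $\delta=\gamma/6$ to each multiple $a$ of $\gamma$ in $[-1,1]$, with $a'=a+\gamma$. There are at most $3/\gamma$ such multiples, so all the conclusions hold together with probability at least $1/2$. The sample size satisfies the stated bound.

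Assume that they hold, and put $y=\mathbb E_\nu p$. For $g\in G$, let $a$ be the least multiple of $\gamma$ with $a\ge\max_{x\in D}g^Tx$. The event $g^Tp\ge a+\gamma$ has $\mu$-probability less than $\tau$, and hence $\nu$-probability at most $\gamma$. Therefore
$$
g^Ty\le a+\gamma+2\gamma\le\max_{x\in D}g^Tx+4\gamma .
$$
By the minimax theorem, the distance from $y$ to $\operatorname{conv}(D)$ equals $\max_{g\in G}(g^Ty-\max_{x\in D}g^Tx)$. It is thus at most $4\gamma$. □

PROOF OF THEOREM 3.1(a). Take $\gamma=1/\lceil18/\varepsilon\rceil$, so that $18\gamma\le\varepsilon$ and $\gamma/4\ge\varepsilon/80$. Apply Proposition 5.4 to the objects of Proposition 5.2. The resulting set $D$ consists of efficient points, and (7) gives the bound on its size.

For $w\in W$, convexity gives $f_w(\mathbb E_{\nu_w}p)\le h(w)+14\gamma$. Since $f_w$ is 1-Lipschitz, some $x\in\operatorname{conv}(D)$ has $f_w(x)\le h(w)+18\gamma$. The claim follows from (2). □

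## 6. Certifying the Error by a Sandwich

The outer approximation requires short certificates that a vector of objective values is unattainable. We obtain them by discarding half of a system of constraints at a time.

LEMMA 6.1. *Let $\ell_1,\dots,\ell_q$ be affine functions with gradients in $G$. For nonempty $J\subseteq[q]$, put $\lambda(J)=\min_{x\in X}\max_{j\in J}\ell_j(x)$. If $q>6+d(X,\gamma)\log_2(2/\gamma)$, then some $J$ with $|J|\le q/2$ satisfies $\lambda(J)\ge\lambda([q])-64\gamma$.*

PROOF. Put $d=d(X,\gamma)$ and $\lambda_0=\lambda([q])$. For $\theta\in[0,64\gamma]^q$, let $\hat x$ minimize $\max_j(\ell_j+\theta_j)$ over $X$. The optimal value $t$ lies in $[\lambda_0,\lambda_0+64\gamma]$. Let $J$ be the set of indices that attain the maximum at $\hat x$. By convexity, $\hat x$ also minimizes $\max_{j\in J}(\ell_j+\theta_j)$, so $\lambda(J)\ge t-64\gamma\ge\lambda_0-64\gamma$. It remains to choose $\theta$ so that $|J|\le q/2$.

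Let $s=\lfloor q/2\rfloor+1$. If $J$ contains a set $I$ of size $s$, then $(\theta_j)_{j\in I}\in A+te$, where $A=\{(-\ell_j(x))_{j\in I}:x\in X\}$. As $t$ ranges over $[\lambda_0,\lambda_0+64\gamma]$, the sets $A+te$ are covered by 64 translates of $A+[0,\gamma]^s$.

If a coordinate projection of $A+[0,\gamma]^s$ contains a cube of side $2\gamma$, then comparison of support functions shows that the same projection of $A$ contains a cube of side $\gamma$. Lemma 4.1 with $\rho=4$ and $\beta=2\gamma$ therefore gives
$$
\operatorname{vol}(A+[0,\gamma]^s)\le(4\gamma)^s(2/\gamma)^d.
$$
Summing over $I$, the vectors $\theta$ for which $|J|>q/2$ lie in a set of relative volume at most
$$
2^q\cdot64\cdot16^{-s}(2/\gamma)^d\le64\cdot2^{-q}(2/\gamma)^d<1. \qquad\square
$$

PROOF OF THEOREM 3.3. Put $\eta=64\gamma\lceil\log_2(18/\gamma)\rceil$, and choose $\gamma\ge\varepsilon/(c\ln(2/\varepsilon))$ so that $\eta+4\gamma\le\varepsilon/2$. In particular, $28\gamma\le\varepsilon/2$.

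*The inner approximation.* Use the objects of Proposition 5.2. By Markov's inequality, the set
$$
\{\omega:w^Tf(p(\omega))\le h(w)+\varepsilon/2\}
$$
has $\nu_w$-probability at least $1/2$, and hence $\mu$-probability at least $1/(2\Lambda)$. As $w$ varies, these sets are preimages of halfspaces in $\mathbb R^n$, so their VC dimension is at most $n+1$. Lemma 5.3, applied to their indicator functions, gives a set $D$ of at most $cn\Lambda\ln(20\Lambda)$ efficient points with
$$
\min_{x\in D}f_w(x)\le h(w)+\varepsilon/2\qquad\text{for all }w\in W. \tag{8}
$$

*Short certificates.* Call $z\in\mathbb R^n$ *deficient* if $z_i\ge m_i$ for all $i$ and $w^Tz\le h(w)-\varepsilon/2$ for some $w\in W$. Fix such $z$ and $w$. Let $b_i$ be the smallest level that is at least $z_i$, or the top level $m_i+2$ if there is none. Then $b_i\le z_i+\gamma$, so $f_w-w^Tb\ge\eta+3\gamma$ on $X$.

The optimality conditions at a minimizer of $f_w$ provide affine minorants $\ell_i$ of $f_i-b_i$, with gradients in $G$, such that $\sum_iw_i\ell_i\ge\eta+3\gamma$ on $X$. Since $\ell_i\le2$ on $X$, every $x\in X$ has $\ell_i(x)\ge\eta+\gamma$ on a set of indices of total weight at least $\gamma$.

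Put
$$
s=\lfloor6+d(X,\gamma)\log_2(2/\gamma)\rfloor,\qquad q=18s/\gamma,
$$
and draw $q$ indices independently from $w$. Apply Lemma 5.3 to the functions $i\mapsto\ell_i(x)$, $x\in X$, with levels $(\eta,\eta+\gamma)$, $v=d(X,\gamma)$, $\tau=\gamma$, and $\delta=1/2$. In that lemma $t\le2s$, so $N\le q$. With probability at least $1/2$, the maximum of the sampled $\ell_i$ therefore exceeds $\eta$ throughout $X$.

In that event, at most $\lceil\log_2(18/\gamma)\rceil$ applications of Lemma 6.1 leave at most $s$ sampled functions whose maximum is positive throughout $X$. The corresponding bounds $(i,b_i)$ are *inconsistent*: no point of $X$ satisfies them all. By a union bound over the $s$-element subsets of the sample, $s$ independently drawn bounds are inconsistent with probability at least $\frac12\binom qs^{-1}\ge\frac12(\gamma/50)^s$.

*The outer approximation.* We assign a weight $v(\pi)\in\Delta$ to each $\pi\in\mathcal B^s$, independently of $z$. If $\pi$ is consistent, the choice is arbitrary. Otherwise, discard its bounds at the top level, which hold on all of $X$. The remaining bounds $(i_l,b^l)$ are still inconsistent. By the minimax theorem, there are convex coefficients $\alpha_l$ with
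$$
\min_{x\in X}\sum_l\alpha_l\big(f_{i_l}(x)-b^l\big)>0.
$$
Define $v(\pi)$ by $v(\pi)_i=\sum_{l:\,i_l=i}\alpha_l$.

If $\pi$ is inconsistent and was drawn as above for the deficient vector $z$, then $b^l\ge z_{i_l}$ for each remaining bound. Hence $h(v(\pi))>v(\pi)^Tz$. The distribution of the drawn tuple is at most $(2M/\gamma)^s$ times the uniform distribution on $\mathcal B^s$. Thus, for every deficient $z$, the set $\{\pi:h(v(\pi))>v(\pi)^Tz\}$ has uniform probability at least
$$
\tau=\tfrac12\big(\gamma^2/(100M)\big)^s .
$$
These sets are preimages of halfspaces in $\mathbb R^{n+1}$. By Lemma 5.3, some $cn\tau^{-1}\ln(10/\tau)$ tuples meet all of them.

Let $V$ consist of the weights of these tuples and the $n$ unit vectors. Every $z\in P_V$ satisfies $z_i\ge m_i$ for all $i$ and is not deficient. Hence $w^Tz>h(w)-\varepsilon/2$ for all $w\in W$. Together with (8), this proves (3). The size bound follows from (7), the value of $\tau$, and $\ln(1/\gamma)\le c\ln(2/\varepsilon)$.

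*Necessity of $n$ cuts.* If $|V|<n$, then $P_V$ contains a line. Because $W$ spans $\mathbb R^n$, some $w\in W$ is not orthogonal to this line. Then (3) fails for every $\varepsilon$. □

## 7. Lower Bounds and the Euclidean Case

### 7.1. Independent Trade-Offs

All our lower bounds use one counting argument.

LEMMA 7.1. *Suppose that the objectives are affine on a convex set $X'\supseteq D$. Let $b\ge2$ be an integer and $\alpha>0$. Suppose that there are weights $w^u\in W$, indexed by $u\in[b]^s$, such that*
$$
f_{w^u}(x)-h(w^u)=\frac1s\sum_{j=1}^s\delta_j(x,u_j)\qquad\text{for all }x\in X',
$$
*where $\delta_j\ge0$ and, for each $x$ and $j$, at most one $l\in[b]$ has $\delta_j(x,l)<\alpha$. If $\operatorname{err}(D)\le\alpha/10$, then $|D|\ge b^{2s/5}$.*

PROOF. An affine function attains its minimum over $\operatorname{conv}(D)$ on $D$. By (2), each $u$ therefore has an $x\in D$ with $\delta_j(x,u_j)\ge\alpha$ for at most $s/10$ indices $j$. At the other indices, $u_j$ is determined by $x$. One point thus serves at most
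$$
\sum_{i\le s/10}\binom si b^{i}\le2^{s/2}b^{s/10}\le b^{3s/5}
$$
words $u$. Here we used that the binary entropy of $1/10$ is less than $1/2$. □

PROOF OF THEOREM 3.1(b). Put $\beta=180\varepsilon$. Choose a matrix $S$ with rows $g_1,\dots,g_s\in G$ such that $SX$ contains $Q=\prod_j[a_j,a_j+\beta]$. Let $X'=\{x\in X:Sx\in Q\}$, and define
$$
f_{j,\pm}(x)=\tfrac13\big(\pm g_j^Tx+2\operatorname{dist}(x,X')\big),\qquad j\in[s].
$$
These functions are convex and 1-Lipschitz. A point of $X\setminus X'$ has positive distance from $X'$, and a nearest point of $X'$ is strictly better in every objective. Hence all efficient points lie in $X'$, where the objectives are linear.

For $u\in\{+,-\}^s$, let $w^u$ put weight $2/(3s)$ on $f_{j,u_j}$ and $1/(3s)$ on $f_{j,-u_j}$. Then $w^u\in W_2$, and $f_{w^u}(x)=\frac1{9s}\sum_ju_jg_j^Tx$ on $X'$. The identity in Lemma 7.1 holds with
$$
\delta_j(x,+)=(g_j^Tx-a_j)/9,\qquad\delta_j(x,-)=(a_j+\beta-g_j^Tx)/9 .
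$$
These two numbers sum to $20\varepsilon$. The lemma applies with $b=2$ and $\alpha=10\varepsilon$. □

If $X'$ is taken as the feasible region, the same lower bound holds for linear objectives and arbitrary feasible plans. Corollary 3.2 follows from the two parts of Theorem 3.1, because the spread never exceeds $n$.

### 7.2. The Euclidean Norm

PROOF OF THEOREM 3.4. *Upper bounds.* We use the stability argument of Shalev-Shwartz et al. (2010). Let $k=\lceil16/\varepsilon^2\rceil$. For $I=(i_1,\dots,i_k)\in[n]^k$, let $x(I)$ be the unique minimizer over $X$ of
$$
\frac1k\sum_{j=1}^kf_{i_j}(x)+\frac{\|x\|^2}{\sqrt k}.
$$
Suppose that $I$ and $I'$ differ in one entry, and put $\rho=\|x(I)-x(I')\|$. Adding the two strong convexity inequalities gives $2\rho^2/\sqrt k\le2\rho/k$, so $\rho\le1/\sqrt k$.

Draw the entries of $I$ independently from $w$. Exchanging each entry with an independent copy, and then comparing $x(I)$ with a minimizer of $f_w$, gives
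$$
\mathbb Ef_w(x(I))\le\mathbb E\,\frac1k\sum_jf_{i_j}(x(I))+\frac1{\sqrt k}\le h(w)+\frac2{\sqrt k}\le h(w)+\frac\varepsilon2 .
$$
Let $p(I)$ be an efficient improvement of $x(I)$, chosen to depend only on the multiset of entries of $I$. The set of all $p(I)$ has error at most $\varepsilon/2$ and at most $\binom{n+k}{k}$ elements. The logarithm of this number is at most $cn\ln(2/(n\varepsilon^2))$ if $n\le\varepsilon^{-2}$, and at most $c\varepsilon^{-2}\ln(2n\varepsilon^2)$ otherwise.

Alternatively, apply Proposition 5.4 with $\mu$ uniform on $[n]^k$, $\Lambda=M^k$, and $\gamma=1/\lceil8/\varepsilon\rceil$. By (5), this gives error at most $\varepsilon$ with $\ln|D|\le c\varepsilon^{-2}\ln(2M)$.

*A product of simplices.* Let $2\le b\le M$ and $sb\le n$. Take $W=W_M$ and
$$
X=\Big\{x\in\mathbb R^{s\times b}:x\ge0,\ \sum_lx_{jl}=s^{-1/2}\text{ for all }j\Big\},\qquad f_{jl}(x)=-x_{jl}.
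$$
Let $w^u$ be proportional to $b$ at the pairs $(j,u_j)$ and to 1 elsewhere. Lemma 7.1 applies with
$$
\delta_j(x,l)=\frac{b-1}{2b-1}\big(s^{-1/2}-x_{jl}\big),\qquad\alpha=\frac1{6\sqrt s}.
$$
Hence
$$
N(n,M,\varepsilon)\ge b^{2s/5}\qquad\text{if }s\le(60\varepsilon)^{-2}. \tag{9}
$$
For $n\ge\varepsilon^{-2}$, the choices $s=\lfloor(60\varepsilon)^{-2}\rfloor$ and $b=\min\{\lfloor M\rfloor,\lfloor n/s\rfloor\}$ give the claimed lower bound.

*A product of discs.* Let $n\le\varepsilon^{-2}$ and $s=\lfloor n/2\rfloor$. Let $X$ be the product of $s$ planar discs of radius $s^{-1/2}$ centered at the origin, with $f(x)=-x$ and $W=W_2$. For $l\in[b]$, put
$$
t_l=\frac13+\frac{l}{3b},\qquad v_l=(t_l,1-t_l)^T,\qquad \hat v_l=v_l/\|v_l\|.
$$
Let $w^u=(v_{u_1},\dots,v_{u_s})/s$, which belongs to $W_2$. Writing $x_j$ for the $j$th block of $x$, the identity in Lemma 7.1 holds with
$$
\delta_j(x,l)=\frac{\|v_l\|}{\sqrt s}\big(1-\sqrt s\,\hat v_l^Tx_j\big)\ge\frac{\|\hat v_l-\sqrt s\,x_j\|^2}{4\sqrt s}.
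$$
For $l\ne l'$, we have $\|\hat v_l-\hat v_{l'}\|\ge|\det(v_l,v_{l'})|\ge1/(3b)$. We may therefore take $\alpha=1/(144b^2\sqrt s)$.

Choose $b=\lfloor(1440\varepsilon\sqrt n)^{-1/2}\rfloor$. If $n\varepsilon^2$ is below a sufficiently small absolute constant, then $b\ge2$, and the lemma gives a lower bound of order $n\ln(2/(n\varepsilon^2))$ on $\ln N(n,M,\varepsilon)$. Otherwise that logarithmic factor is bounded, and (9) with $b=2$ and $s=\min\{\lfloor n/2\rfloor,\lfloor(60\varepsilon)^{-2}\rfloor\}$ gives a lower bound of order $n$. □

These two constructions also show that logarithmic factors in Theorem 3.1(a) cannot be removed entirely. The first forces a factor of order $\ln M$. The second, for which $d\le2s$ at every scale, forces a factor of order $\ln(1/\varepsilon)$.

## 8. Summary and Discussion

For convex Lipschitz objectives, we have shown that the worst-case size of a plan database is determined by the largest cube in a linear image of the feasible region. The characterization holds for every compact convex region and every seminorm, up to logarithmic factors in the exponent and constant factors in the tolerance. Exponential growth in the number of objectives occurs on a class of regions exactly when it has room for arbitrarily many independent trade-offs of some fixed size. On all other classes, at a fixed tolerance, bounded trade-off rates make the database bounded and the smallest sandwich linear in $n$.

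The results concern the size of a representation. The constants are far too large to predict database sizes for ten clinical objectives, and the exponential lower bounds concern worst-case objectives, so a particular problem may need fewer plans. Once the slices are available, the construction of §5 requires only random sampling, averaging, and the solution of convex programs. We do not claim that the volume-maximizing matrix of §4 can be found efficiently. Nor do we claim that the greedy weight selection of Bokrantz and Forsgren attains Theorem 3.3. Whether that rule, or a simple modification of it, does so is a natural next question.

## References

Adiprasito K, Bárány I, Mustafa NH, Terpai T (2020) Theorems of Carathéodory, Helly, and Tverberg without dimension. *Discrete Comput. Geom.* 64(2):233–258.

Alon N, Ben-David S, Cesa-Bianchi N, Haussler D (1997) Scale-sensitive dimensions, uniform convergence, and learnability. *J. ACM* 44(4):615–631.

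Alon N, Hanneke S, Moran S, Waknine T (2026) Uniform convergence at optimal rate and scale. Preprint, arXiv:2610.24336.

Ararat Ç, Ulus F, Umer M (2023) Convergence analysis of a norm minimization-based convex vector optimization algorithm. Preprint, arXiv:2302.08723.

Assouad P (1983) Densité et dimension. *Ann. Inst. Fourier* 33(3):233–282.

Bokrantz R, Forsgren A (2013) An algorithm for approximating convex Pareto surfaces based on dual techniques. *INFORMS J. Comput.* 25(2):377–393.

Breiman L (1996) Bagging predictors. *Machine Learn.* 24(2):123–140.

Compton S, Lugosi G, Mourtada J, Qian J, Zhivotovskiy N (2026) Ratio covers of convex sets and optimal mixture density estimation. Preprint, arXiv:2602.16142.

Craft D, Bortfeld T (2008) How many plans are needed in an IMRT multi-objective plan database? *Phys. Med. Biol.* 53(11):2785–2796.

Feldman V (2016) Generalization of ERM in stochastic convex optimization: The dimension strikes back. Preprint, arXiv:1608.04414.

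Gupta S, Moondra J, Singh M (2025) Provably small portfolios for multiobjective optimization with application to subsidized facility location. Preprint, arXiv:2510.20555.

Haussler D, Welzl E (1987) ε-nets and simplex range queries. *Discrete Comput. Geom.* 2:127–151.

Ivanov G (2026) On Banach spaces with the Helly approximation property. Preprint, arXiv:2603.22743.

Ivanov G, Kadets V (2026) Optimality of no-dimensional bounds in Banach spaces. Preprint, arXiv:2607.04093.

Lammel I, Küfer K-H (2023) The convergence rate of the Sandwiching algorithm for convex bounded multiobjective optimization. Preprint, Optimization Online.

Mendelson S, Vershynin R (2003) Entropy and the combinatorial dimension. *Invent. Math.* 152(1):37–55.

Monz M, Küfer K-H, Bortfeld T, Thieke C (2008) Pareto navigation—Algorithmic foundation of interactive multi-criteria IMRT planning. *Phys. Med. Biol.* 53(4):985–998.

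Papadimitriou CH, Yannakakis M (2000) On the approximability of trade-offs and optimal access of web sources. *Proc. 41st IEEE Sympos. Foundations Comput. Sci.*, 86–92.

Rennen G, van Dam E, den Hertog D (2011) Enhancement of sandwich algorithms for approximating higher-dimensional convex Pareto sets. *INFORMS J. Comput.* 23(4):493–517.

Sauer N (1972) On the density of families of sets. *J. Combin. Theory Ser. A* 13(1):145–147.

Shalev-Shwartz S, Shamir O, Srebro N, Sridharan K (2010) Learnability, stability and uniform convergence. *J. Machine Learn. Res.* 11:2635–2670.

Soloff JA, Barber RF, Willett R (2024) Stability via resampling: Statistical problems beyond the real line. Preprint, arXiv:2405.09511.

Vershynin R (2005) Integer cells in convex sets. *Adv. Math.* 197(1):248–273.
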